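\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Lw}{L_{\mathcal{D}}^{\mathrm{worst}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Oracle Inequalities for Learning the Robustness Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
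\citet{shen2026learning} tune the ridge weight $\lambda$ and the robustness parameter $\eta$ of group distributionally robust optimization on validation data, and prove an oracle inequality for convex Lipschitz losses. Their bound diverges as $\eta\to0$. With $m$ examples in each of $G$ groups, its formal version gives the rate $m^{-1/6}$. We determine the rate of the same estimator. When the search runs over a cone $0\le\eta\le\kappa\lambda$, the worst-case excess risk at confidence $1-\delta$ is of order $\sqrt{\log(G(1+\kappa)/\delta)/m}$. For bounded $\kappa$ no estimator does better, and for large $\kappa$ the extra logarithm is a real cost of validation. Our stability term contains neither $\eta$ nor $\log m$. Uniform stability cannot give such a term, so we prove a concentration inequality under a weaker, one-sided condition. The method also covers hierarchical ambiguity sets and overlapping groups.
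\end{abstract}

\section{Introduction}
A model with small average loss can still fail on a minority of the population. Group distributionally robust optimization (GDRO, \citealp{sagawa2020}) addresses this by letting an adversary reweight the groups during training. Its behavior depends on a ridge weight $\lambda$ and on a parameter $\eta$ that pulls the adversary toward uniform weights. The choice $\eta=0$ is the usual worst-group objective.

\citet{shen2026learning} learn these parameters by bilevel optimization, with robust training at the lower level and worst-group validation loss at the upper level. Their main theorem is an oracle inequality for the resulting model. Its stability term scales as $1/(\lambda\eta)$, and its tuning penalty diverges when either search range approaches zero. The theorem therefore excludes the usual worst-group objective. Its rate is also polynomially slower than that of stochastic mirror descent with prescribed step sizes \citep{nemirovski2009,zhang2023}.

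Sharper stability tools are available \citep{zhang2021,zhou2024,nguyen2026log}. They improve the training error when $\eta$ is comparable to $\lambda$. They cannot give the optimal rate at $\eta=0$, and they do not address the cost of tuning. We therefore ask:
\begin{quote}
\it What is the true statistical price of learning the robustness mechanism, and which restrictions on the search space are needed?
\end{quote}
Our answer has three parts.
\begin{enumerate}
\item At the lower level, the generalization gap of each group obeys the best known general bound for ordinary ridge-regularized risk minimization, for \emph{every} $\eta\ge0$. The same holds for any convex penalty on the adversary, and there is a version for groups that share examples.
\item At the upper level, the tuning penalty depends on the search space only through the largest ratio $\kappa=\sup\eta/\lambda$. Neither parameter has to be bounded away from zero. Together with the first part, this gives an oracle inequality with no $\log m$ factor.
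\item We prove matching lower bounds. The dependence on the number of groups and on the confidence is necessary for every estimator, and the dependence on $\kappa$ is necessary for the bilevel estimator.
\end{enumerate}

\section{A Sharp Analysis of Bilevel GDRO}

\subsection{Bilevel Group DRO}
Group $g\in[G]$ has distribution $\cD_g$, from which we observe $n_g^\tr$ training examples and $n_g^\val$ validation examples. Write $L_g^\tr$, $L_g^\val$ and $L_{\cD,g}$ for its training, validation and population averages of a loss $\ell(W,z)$. Put
\[
\Lw=\max_g L_{\cD,g},\qquad m_\tr=\min_g n_g^\tr,\qquad m_\val=\min_g n_g^\val,\qquad \bar q=\tfrac1G\mathbf 1 .
\]
Let $\Delta_G$ be the probability simplex. For $\psi=(\lambda,\eta)$ in a search space $\Psi$, the estimator of \citet{shen2026learning} is defined by
\begin{align}
\hat\psi&\in\arg\min_{\psi\in\Psi}\ \max_g L_g^\val(\hW_\psi),\label{eq:upper}\\
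\hW_\psi&=\arg\min_{W\in\cW}\max_{q\in\Delta_G}\Big\{\sum_{g=1}^G q_gL_g^\tr(W)-\frac\eta2\|q-\bar q\|^2+\frac\lambda2\|W\|^2\Big\}.\label{eq:lower}
\end{align}
As in their work, the loss is convex, $L$-Lipschitz and bounded by $M$ on a domain $\cW$ of radius $B$. The \emph{excess risk} of $W$ is $\Lw(W)-\min_{\cW}\Lw$.

\subsection{Warm-up: What Uniform Stability Can Give}
Table~\ref{tab:rates} compares the available bounds for the lower level. Its third row combines the saddle-point stability argument of \citet{zhang2021} with the logarithm-free generalization bound of \citet{nguyen2026log}. It is the strongest bound we know how to assemble from earlier work.

\begin{table}[htbp]
\centering
\caption{Lower-level bounds with $m$ examples per group, constant $L,B,M$, and $\lambda,\eta\le1$. Factors of $\log(G/\delta)$ are omitted. The rates balance the stability term against the bias $\lambda+\eta$.}
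\label{tab:rates}
\small
\begin{tabular}{lccc}
\toprule
Analysis & Stability term & Best rate & Rate at $\eta=0$\\
\midrule
\citet{shen2026learning}, formal Corollary F.6 & $G/(\lambda\eta\sqrt m)$ & $G^{1/3}m^{-1/6}$ & none\\
\citet{shen2026learning}, informal Theorem 2.1 & $1/(\lambda\eta m)$ & $m^{-1/3}$ & none\\
Best known stability tools & $1/(\lambda m)+1/(m\sqrt{\lambda\eta})$ & $m^{-1/2}$ & none\\
Theorem~\ref{thm:gap} & $1/(\lambda m)$ & $m^{-1/2}$ & $m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Problems with the existing approach}
\textbf{(1)} A better estimate of uniform stability cannot produce the last row. Take $G=2$, $\eta=0$, $1/m\le\lambda\le1$, $\cW=[-1,1]$, and $\ell(W,z)=z_1W+z_2$ for $z\in[-1,1]^2$. Put $a=\sqrt{\lambda/(2m)}$. If every example of group 1 is $(-a,0)$ and every example of group 2 is $(a,0)$, then $\hW=0$. Replace one example of group 1 by $(-a,1)$. The objective becomes $\max\{1/m-aW,\,aW\}+\lambda W^2/2$, whose minimizer is $(2\lambda m)^{-1/2}$. The uniform stability constant is at least this large, and balancing it against $\lambda$ gives only $m^{-1/3}$.
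\textbf{(2)} Covering the search space by means of a Lipschitz constant of $\psi\mapsto\hW_\psi$ charges for many hyperparameters that give almost the same model.

\paragraph{Our solution}
\textbf{(1)} Let $\hat q$ be the adversary's optimal weights. We study the generalization gap of group $g$ multiplied by $1+\hat q_g$. Suppose that a change of data moves the model by a distance $r$. The unweighted part of the gap then contributes a term linear in $r$. The part weighted by $\hat q_g$ contributes a similar term \emph{minus} $\lambda r^2$. Their sum is small or negative, however large $r$ is. We show that this one-sided control is enough for concentration. Since $1+\hat q_g\ge1$, the multiplier can then be dropped.
\textbf{(2)} We cover the models directly. Along a ray $\eta=s\lambda$, squared distances between models are bounded by the increments of one bounded monotone function of $\lambda$. An entire ray therefore contains few distinguishable models.

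\subsection{Generalization Theory}
The formal statements, with explicit constants and full proofs, are in Appendix~\ref{apdx:gen}.

\begin{theorem}[Informal Sharp Oracle Inequality for Bilevel GDRO]
\label{thm:informal}
Let $\Psi$ be any subset of the cone $\{\lambda>0,\ 0\le\eta\le\kappa\lambda\}$, and fix $W^*\in\cW$. With probability at least $1-\delta$,
\begin{align*}
\Lw(\hW_{\hat\psi})\le{}&\underbrace{\Lw(W^*)}_{\text{Reference Risk}}
+\underbrace{\mathcal O\Big(M\sqrt{\tfrac{\log(G/\delta)}{m_\tr}}+M\sqrt{\tfrac{\log(G/\delta)}{m_\val}}\Big)}_{\text{Statistical Gaps}}\\
&+\inf_{\psi\in\Psi}\Big\{\underbrace{\tfrac\lambda2\|W^*\|^2+\tfrac\eta2}_{\text{Bias}}
+\underbrace{\mathcal O\Big(\tfrac{L^2\log(G/\delta)}{\lambda m_\tr}\Big)}_{\text{Stability Gap}}\Big\}
+\underbrace{\mathcal O\Big(M\sqrt{\tfrac{\log(e+L\sqrt{B^2+\kappa}/M)}{m_\val}}\Big)}_{\text{Tuning Penalty}}.
\end{align*}
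Suppose that $L,B,M$ are of constant order, $G\ge4$, all sample sizes equal $m$, and the search covers the cone down to small $\lambda$. Then the worst-case excess risk of $\hW_{\hat\psi}$ at confidence $1-\delta$ is
\[
\Theta\Big(\sqrt{\log\big(G(1+\kappa)/\delta\big)/m}\Big)
\]
whenever the expression under the root is at most one. For bounded $\kappa$ this is the minimax rate.
\end{theorem}

\begin{remark}[Shape of the Search Space]
A box $[\lambda_{\min},\lambda_{\max}]\times[0,\eta_{\max}]$ is covered with $\kappa=\eta_{\max}/\lambda_{\min}$. Boxes can be strictly worse than cones. By Theorem~\ref{thm:tuning-lb}, the box $[m^{-3},1]^2$ incurs excess risk of order $\sqrt{\log m/m}$ on some instances, and an unrestricted search can incur constant excess risk. The cone $\eta\le\lambda$ attains $1/\sqrt m$.
\end{remark}

\begin{remark}[Scope]
For a Lipschitz function of one inner product with bounded features, uniform convergence already gives the rate $m^{-1/2}$. The assumptions of \citet{shen2026learning}, which we keep, include losses for which no dimension-free uniform convergence holds \citep{shalev2009,feldman2016}. With $k$ further hyperparameters, such as perturbation radii or encoder weights, our lower-level improvement persists, but the tuning penalty keeps its factor $\sqrt k$ (Corollary~\ref{cor:hdro}).
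\end{remark}

\section{Related Works}
\paragraph{GDRO}
\citet{mohri2019} analyze empirical worst-group minimization through Rademacher complexity. Stochastic mirror descent attains $\mathcal O(\sqrt{\log G/m})$ for convex losses \citep{nemirovski2009,zhang2023}. \citet{zhou2024} obtain this rate up to logarithms from the stability of a sequence of regularized minimax problems. The rate itself was therefore known to be attainable by other procedures. We establish it for the estimator \eqref{eq:upper}--\eqref{eq:lower}, and for the ridge-regularized worst-group objective with no penalty on the adversary.

\paragraph{Algorithmic Stability}
The high-probability bound of \citet{bousquet2002} was sharpened by \citet{feldman2019} and \citet{bousquet2020}. \citet{nguyen2026log,nguyen2026hilbert} removed the last $\log n$ factor. Our proof of Lemma~\ref{lem:onesided} uses the fixed-point counting argument of \citet{nguyen2026log}. Our addition is the observation that the count needs only a one-sided bound on a sum, together with the reweighting that makes such a bound available for GDRO. For saddle points, \citet{zhang2021} obtain stability from strong convexity and strong concavity, and Lemma~\ref{lem:saddle} starts from the same pair of optimality inequalities as their argument. Without strong concavity, \citet{ozdaglar2022} bound the primal gap by the square root of the stability constant.

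\paragraph{Hyperparameter Tuning}
Like \citet{shen2026learning}, \citet{feng2019} bound the cost of validation through Lipschitz dependence on the hyperparameters. Our covering argument instead adapts to saddle points an inequality that \citet{halpern1967} used for regularized fixed points. The maximum-of-coordinates loss in our second lower bound is in the style of \citet{feldman2016}.

\section{Conclusion}
Bilevel tuning of GDRO attains the minimax rate when the ratio $\eta/\lambda$ is bounded, and the logarithm of that bound is the price of a wider search. Two questions remain. First, our lower bounds treat equal sample sizes and constants $L,B,M$ of order one, so the sharp dependence on unequal group sizes is open. Second, our results concern exact lower-level solutions and near-global upper-level solutions. They do not cover the stationary points returned by first-order methods such as that of \citet{shen2026penalty}.

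\appendix
\section{Generalization Theory for Bilevel GDRO}
\label{apdx:gen}

\textbf{Roadmap.} After fixing the setting in Appendix~\ref{sec:setup}, we proceed in five stages.
\begin{enumerate}
\item We cover the family of trained models and deduce uniform convergence of the validation loss (Appendix~\ref{sec:cover}).
\item We prove concentration under one-sided stability (Appendix~\ref{sec:onesided}).
\item We verify this condition for GDRO and derive the oracle inequality (Appendix~\ref{sec:oracle}).
\item We prove the matching lower bounds (Appendix~\ref{sec:lb}).
\item We treat hierarchical DRO and overlapping groups (Appendix~\ref{sec:ext}).
\end{enumerate}

\subsection{Setup and Assumptions}
\label{sec:setup}
\begin{enumerate}
\item\label{asm:loss} \textbf{Loss.} The set $\cW\subset\mathbb R^d$ is compact and convex, and $\|W\|\le B$ on $\cW$. The loss $\ell(W,z)$ is measurable in $z$, convex and $L$-Lipschitz in $W$, and satisfies $|\ell|\le M$.
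\item\label{asm:data} \textbf{Data.} The sample sizes are fixed and all examples are independent. Those of group $g$ have law $\cD_g$. The group index may be part of $z$, so the loss may differ between groups.
\item\label{asm:search} \textbf{Search.} The set $\Psi$ is a fixed nonempty subset of $\{\lambda>0,\ 0\le\eta\le\kappa\lambda\}$. The choice $\hat\psi$ is measurable and solves \eqref{eq:upper} up to an additive error $\zeta\ge0$. We write $R=\sqrt{B^2+\kappa}$.
\end{enumerate}

It is convenient to allow a general adversary. Let $Q\subseteq\Delta_G$ be nonempty, compact and convex, and let $\Omega$ be continuous and convex on $Q$. For $\lambda>0$ and a vector $\mathbf L=(L_1,\dots,L_G)$ of continuous convex functions on $\cW$, put
\begin{equation}\label{eq:F}
F(W,q)=\ip{q}{\mathbf L(W)}-\Omega(q)+\frac\lambda2\|W\|^2,\qquad J(W)=\max_{q\in Q}F(W,q).
\end{equation}
Problem \eqref{eq:lower} is the case $Q=\Delta_G$, $\Omega(q)=\frac\eta2\|q-\bar q\|^2$. By the minimax theorem, $F$ has a saddle point $(W,q)$. Its first component is the unique minimizer of the $\lambda$-strongly convex function $J$. If the second component is not unique, we fix a measurable choice.

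We will use two consequences of strong convexity. If $\Omega$ is $\eta$-strongly convex, where $\eta=0$ is allowed, then for all $(W',q')\in\cW\times Q$,
\begin{equation}\label{eq:growth}
F(W',q)-F(W,q')\ge\frac\lambda2\|W'-W\|^2+\frac\eta2\|q'-q\|^2 .
\end{equation}
This holds because $W$ minimizes $F(\cdot,q)$ and $q$ maximizes $F(W,\cdot)$. Next, if $J$ and $J'$ are $\lambda$-strongly convex with minimizers $W$ and $W'$, adding their quadratic growth inequalities gives
\begin{equation}\label{eq:perturb}
\lambda\|W-W'\|^2\le(J-J')(W')-(J-J')(W).
\end{equation}
We also use Hoeffding's inequality: an average of $n$ independent variables in $[-b,b]$ exceeds its mean by more than $b\sqrt{2t/n}$ with probability at most $e^{-t}$.

\subsection{Uniform Convergence over a Cone of Hyperparameters}
\label{sec:cover}

\begin{lemma}[Covering the Trained Models]\label{lem:cover}
For every training set and every $r>0$, the set $\{\hW_{\lambda,\eta}:\lambda>0,\ 0\le\eta\le\kappa\lambda\}$ has an $r$-net in $\cW$ of size at most $(1+2R/r)^4$.
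\end{lemma}

\begin{proof}
Write $\eta=s\lambda$ with $s\in[0,\kappa]$.

\textbf{Step 1: Changing $s$.} We have $\|q-\bar q\|^2\le1$ on $\Delta_G$. So for fixed $\lambda$, increasing $s$ to $s'$ lowers $J$ pointwise by an amount in $[0,\lambda(s'-s)/2]$. By \eqref{eq:perturb},
\begin{equation}\label{eq:across}
\|\hW_{\lambda,s\lambda}-\hW_{\lambda,s'\lambda}\|^2\le|s-s'|/2 .
\end{equation}

\textbf{Step 2: Changing $\lambda$.} Fix $s$. Let $F_\lambda$ be the objective at $(\lambda,s\lambda)$, let $(W_\lambda,q_\lambda)$ be its saddle point, and put $x_\lambda=(W_\lambda,\sqrt s\,(q_\lambda-\bar q))$. For $\lambda<\mu$, apply \eqref{eq:growth} to $F_\lambda$ and to $F_\mu$, each at the other's saddle point, and add:
\[
\frac{\lambda+\mu}2\|x_\lambda-x_\mu\|^2
\le(F_\mu-F_\lambda)(W_\lambda,q_\mu)-(F_\mu-F_\lambda)(W_\mu,q_\lambda)
=\frac{\mu-\lambda}2\big(\|x_\lambda\|^2-\|x_\mu\|^2\big).
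\]
Hence
\begin{equation}\label{eq:along}
\|W_\lambda-W_\mu\|^2\le\|x_\lambda\|^2-\|x_\mu\|^2,\qquad 0\le\|x_\lambda\|^2\le R^2 .
\end{equation}

\textbf{Step 3: The net.} Put $\varepsilon=r/2$. Round $s$ down to a multiple of $2\varepsilon^2$. This leaves at most $1+R^2/\varepsilon^2$ values of $s$ and, by \eqref{eq:across}, moves the model by at most $\varepsilon$. For each remaining $s$, classify $\lambda$ by $\lfloor\|x_\lambda\|^2/\varepsilon^2\rfloor$. By \eqref{eq:along} there are at most $1+R^2/\varepsilon^2$ classes, and models in one class are within $\varepsilon$ of each other. One model from each class gives an $r$-net of size at most $(1+4R^2/r^2)^2\le(1+2R/r)^4$.
\end{proof}

The next lemma is standard chaining. We include it to fix the constants.

\begin{lemma}[Uniform Deviation]\label{lem:chain}
Let $\mathcal F$ be a class of functions. Suppose that for some $k\ge1$, $\rho>0$ and all $r>0$, it has a sup-norm $r$-net consisting of at most $(1+\rho/r)^k$ measurable functions bounded by $M$. Let $z_1,\dots,z_n$ be i.i.d.\ and let $t\ge1$. With probability at least $1-4e^{-t}$,
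\[
\sup_{f\in\mathcal F}\Big|\E f-\frac1n\sum_{i=1}^nf(z_i)\Big|\le17M\sqrt{\frac{t+k\log(e+\rho/M)}n}.
\]
\end{lemma}

\begin{proof}
Put $x=t+k\log(e+\rho/M)\ge k+1$. The net at radius $2^{-j}M$ has at most $N_j=2^{jk}(e+\rho/M)^k$ elements. Let $f_j$ be its element nearest to $f$, and put $f_{-1}=0$. Then $f=\sum_{j\ge0}(f_j-f_{j-1})$ uniformly. The $j$th difference is bounded by $3M2^{-j}$ and ranges over at most $N_j^2$ functions.

Let $x_j=t+j\log2+2\log N_j$, and note that $x_j\le2x(1+j)$. By Hoeffding's inequality, all differences at level $j$ have deviation at most $3M2^{-j}\sqrt{2x_j/n}$, except with probability $2^{1-j}e^{-t}$. These probabilities sum to $4e^{-t}$. The deviations sum to at most $6M\sqrt{x/n}\sum_j2^{-j}\sqrt{1+j}$. By Cauchy--Schwarz the last sum is at most $\sqrt8$, and $6\sqrt8<17$.
\end{proof}

\subsection{Concentration under One-Sided Stability}
\label{sec:onesided}

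\begin{definition}[One-Sided Stability]\label{def:onesided}
Suppose that each sample $S=(z_1,\dots,z_n)$ determines a function $\phi_S(z)$, jointly measurable in $(S,z)$. We call $\phi$ \emph{one-sided $\beta$-stable} if, whenever $S$ and $S'$ agree outside $D\subseteq[n]$,
\begin{equation}\label{eq:onesided}
\sum_{i\in D}\big[\phi_S(z_i')-\phi_S(z_i)+\phi_{S'}(z_i)-\phi_{S'}(z_i')\big]\le\beta|D|^2 .
\end{equation}
\end{definition}

The loss of a $\gamma$-uniformly stable algorithm satisfies \eqref{eq:onesided} with $\beta=2\gamma$. The definition, however, places no lower bound on the sum and no bound on its individual terms.

\begin{lemma}[Generalization via One-Sided Stability]\label{lem:onesided}
Let $\phi$ be one-sided $\beta$-stable with $|\phi|\le A$, where $\beta,A>0$. Let $z,z_1,\dots,z_n$ be i.i.d.\ and let $t>0$. With probability at least $1-2e^{-t}$,
\[
\Gamma(S):=\E_z\phi_S(z)-\frac1n\sum_{i=1}^n\phi_S(z_i)\le11\beta t+4A\sqrt{t/n}.
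\]
\end{lemma}

\begin{proof}
Since $\Gamma\le2A$, we may assume $t\le n/4$. Put
\[
\theta=\min\Big\{\frac{\sqrt{t/n}}{2A},\ \frac1{4e\beta n}\Big\}\le\frac1{4A}.
\]

\textbf{Step 1: Symmetrization.} Draw $2n$ i.i.d.\ examples $z_i^{+},z_i^{-}$ and an independent uniform $\sigma\in\{\pm1\}^n$. Put
\[
S_\sigma=(z_i^{\sigma_i})_{i\le n},\qquad h_i(\sigma)=\phi_{S_\sigma}(z_i^-)-\phi_{S_\sigma}(z_i^+),\qquad X=\sum_{i=1}^n\sigma_ih_i(\sigma).
\]
The samples $S_\sigma$ and $S_{-\sigma}$ are independent copies of $S$, and $\E[X\mid S_\sigma]=n\Gamma(S_\sigma)$. Jensen's inequality gives $\E e^{\theta n\Gamma}\le\E e^{\theta X}$.

Now fix the $2n$ examples. We have $|\theta h_i|\le1/2$. If $\sigma$ and $\tau$ differ exactly on $D$, then \eqref{eq:onesided} says that
\begin{equation}\label{eq:cube}
\sum_{i\in D}u_i\le\beta|D|^2,\qquad\text{where } u_i=\sigma_i\big(h_i(\sigma)-h_i(\tau)\big).
\end{equation}

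\textbf{Step 2: Counting fixed points.} Following \citet{nguyen2026log}, let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Let $C_\sigma$ be the event that $\sigma_i(U_i+\theta h_i(\sigma))>0$ for all $i$, and let $N$ count the $\sigma$ for which $C_\sigma$ occurs. The $i$th condition has probability $(1+\theta\sigma_ih_i(\sigma))/2\ge1/4$. Thus
\[
\E_UN=\E_\sigma\prod_{i=1}^n\big(1+\theta\sigma_ih_i(\sigma)\big).
\]
Let $\sigma$ and $\tau$ differ exactly on a set $D$ of size $j\ge1$. On $C_\sigma\cap C_\tau$, each $i\in D$ satisfies
\[
-\theta\sigma_ih_i(\sigma)<\sigma_iU_i<-\theta\sigma_ih_i(\tau).
\]
This is impossible unless $u_i>0$, and in that case it has probability $\theta u_i/2$. So the intersection is empty unless all $u_i$, $i\in D$, are positive. When they are, independence, the AM--GM inequality and \eqref{eq:cube} give
\[
\Prob(C_\tau\mid C_\sigma)\le\prod_{i\in D}2\theta u_i\le(2\theta\beta j)^j .
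\]
Using $\binom nj\le(en/j)^j$, we obtain
\[
(\E_UN)^2\le\E_UN^2\le\E_UN\cdot\Big(1+\sum_{j\ge1}(2e\theta\beta n)^j\Big)\le2\,\E_UN .
\]
Hence $\E_UN\le2$.

\textbf{Step 3: The tail bound.} For $|x|\le1/2$ we have $e^x\le(1+x)e^{x^2}$. Therefore $\E_\sigma e^{\theta X}\le2e^{4\theta^2nA^2}$. By Step 1 and Markov's inequality, with probability at least $1-2e^{-t}$,
\[
\Gamma\le\frac t{\theta n}+4\theta A^2\le4e\beta t+4A\sqrt{t/n}.\qedhere
\]
\end{proof}

\subsection{Sharp Oracle Inequality for Group DRO}
\label{sec:oracle}

\begin{lemma}[Shifted Saddle Inequality]\label{lem:saddle}
Let $(W,q)$ and $(W',q')$ be saddle points of \eqref{eq:F} for loss vectors $\mathbf L$ and $\mathbf L'$, with the same $Q$, $\Omega$ and $\lambda$. Suppose that every coordinate of $E=\mathbf L'-\mathbf L$ is $K$-Lipschitz. Then for every $c\in\mathbb R^G$,
\begin{equation}\label{eq:shifted}
\ip{q+c}{E(W)}-\ip{q'+c}{E(W')}\le\frac{(2+\|c\|_1)^2K^2}{4\lambda}.
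\end{equation}
\end{lemma}

\begin{proof}
Let $F,F'$ be the two objectives and put $r=\|W-W'\|$. By \eqref{eq:growth} with $\eta=0$, both $F(W',q)-F(W,q')$ and $F'(W,q')-F'(W',q)$ are at least $\lambda r^2/2$. Adding them gives
\[
\ip{q'}{E(W)}-\ip{q}{E(W')}\ge\lambda r^2 .
\]
The left side of \eqref{eq:shifted} equals
\[
\ip{q+q'+c}{E(W)-E(W')}-\big[\ip{q'}{E(W)}-\ip{q}{E(W')}\big].
\]
It is therefore at most $(2+\|c\|_1)Kr-\lambda r^2$. Maximizing over $r$ finishes the proof.
\end{proof}

\begin{theorem}[Lower-Level Generalization for Any Adversary]\label{thm:gap}
Suppose Assumptions~\ref{asm:loss} and~\ref{asm:data} hold. Fix $Q$, $\Omega$ and $\lambda>0$, and let $(\hW,\hat q)$ be the saddle point of \eqref{eq:F} for the training losses. For each group $g$ and each $t>0$, with probability at least $1-2e^{-t}$,
\[
L_{\cD,g}(\hW)-L_g^\tr(\hW)\le\frac{99L^2t}{\lambda n_g^\tr}+8M\sqrt{\frac t{n_g^\tr}} .
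\]
\end{theorem}

\begin{proof}
Condition on the other groups. Let $S$ be the sample of group $g$, put $n=n_g^\tr$, and define
\[
\phi_S(z)=(1+\hat q_g)\,\ell(\hW,z),
\]
so that $|\phi|\le2M$. Suppose $S'$ agrees with $S$ outside $D$. The only nonzero coordinate of $E$ in Lemma~\ref{lem:saddle} is
\[
E_g(W)=\frac1n\sum_{i\in D}\big[\ell(W,z_i')-\ell(W,z_i)\big],
\]
which is $(2L|D|/n)$-Lipschitz. Take $c=e_g$, the $g$th basis vector. The left side of \eqref{eq:onesided} is exactly $n$ times the left side of \eqref{eq:shifted}. Hence $\phi$ is one-sided stable with $\beta=9L^2/(\lambda n)$.

Lemma~\ref{lem:onesided} now bounds $\Gamma(S)=(1+\hat q_g)\big(L_{\cD,g}(\hW)-L_g^\tr(\hW)\big)$ by the stated quantity. That quantity is positive and $1+\hat q_g\ge1$, so it also bounds the gap itself.
\end{proof}

\begin{theorem}[Sharp Continuous Oracle Inequality]\label{thm:main}
Suppose Assumptions~\ref{asm:loss}--\ref{asm:search} hold. Fix $W^*\in\cW$ and $\delta\in(0,1)$, and put $t=\log(7G/\delta)$. With probability at least $1-\delta$,
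\begin{align*}
\Lw(\hW_{\hat\psi})\le{}&\Lw(W^*)+\inf_{(\lambda,\eta)\in\Psi}\Big\{\frac\lambda2\|W^*\|^2+\frac\eta2+\frac{99L^2t}{\lambda m_\tr}\Big\}\\
&+10M\sqrt{\frac t{m_\tr}}+34M\sqrt{\frac{t+4\log(e+2LR/M)}{m_\val}}+\zeta .
\end{align*}
If $\Psi$ contains the ray $\eta=0$, the infimum is at most $15L\|W^*\|\sqrt{t/m_\tr}$.
\end{theorem}

\begin{proof}
We use the risk decomposition of \citet{shen2026learning} with the new estimates. Fix $\psi=(\lambda,\eta)\in\Psi$.

\textbf{Step 1: Lower level.} By Theorem~\ref{thm:gap} and a union bound, except with probability $2Ge^{-t}$,
\[
\Lw(\hW_\psi)\le\max_gL_g^\tr(\hW_\psi)+\frac{99L^2t}{\lambda m_\tr}+8M\sqrt{\frac t{m_\tr}} .
\]

\textbf{Step 2: Reference predictor.} The adversary's penalty lies in $[0,\eta/2]$, so
\[
\max_gL_g^\tr(\hW_\psi)-\frac\eta2\le J(\hW_\psi)\le J(W^*)\le\max_gL_g^\tr(W^*)+\frac\lambda2\|W^*\|^2 .
\]
By Hoeffding's inequality, $\max_gL_g^\tr(W^*)\le\Lw(W^*)+M\sqrt{2t/m_\tr}$, except with probability $Ge^{-t}$.

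\textbf{Step 3: Upper level.} Condition on the training set. By Lemma~\ref{lem:cover}, the functions $\ell(\hW_{\psi'},\cdot)$, $\psi'\in\Psi$, satisfy the hypothesis of Lemma~\ref{lem:chain} with $k=4$ and $\rho=2LR$. So, except with probability $4Ge^{-t}$, for all $g$ and all $\psi'\in\Psi$,
\[
\big|L_{\cD,g}(\hW_{\psi'})-L_g^\val(\hW_{\psi'})\big|\le\epsilon_\val:=17M\sqrt{\frac{t+4\log(e+2LR/M)}{m_\val}} .
\]
On this event, the choice of $\hat\psi$ gives $\Lw(\hW_{\hat\psi})\le\Lw(\hW_\psi)+2\epsilon_\val+\zeta$.

\textbf{Step 4: Conclusion.} The failure probabilities sum to $7Ge^{-t}=\delta$. This proves the inequality with the infimum replaced by its value at $\psi$. The left side does not depend on $\psi$, and the right side is deterministic. Continuity of probability along a minimizing sequence therefore gives the infimum. The last claim follows by optimizing over $\lambda$, since $\sqrt{198}<15$.
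\end{proof}

\subsection{Matching Lower Bounds}
\label{sec:lb}
In this subsection $G\ge4$, and every group has $m$ training and $m$ validation examples. An \emph{instance} is a domain, a loss and group distributions that satisfy Assumptions~\ref{asm:loss} and~\ref{asm:data} with $L=B=M=2$. Its dimension is unrestricted. Both proofs use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:change}
P'(H)^2\le P(H)\,\E_P\big[(dP'/dP)^2\big]\qquad\text{for every event }H.
\end{equation}
For one Bernoulli variable, this second moment is $1+4b^2$ when $P$ has mean $\frac12$ and $P'$ has mean $\frac12+b$. It is $(1-4b^2)^{-1}$ when the roles are exchanged. The first bound is a standard testing argument.

\begin{theorem}[Lower Bound for All Estimators]\label{thm:minimax}
Let $\delta\le1/4$ and $\log(G/\delta)\le m$. For every estimator there is an instance on which, with probability greater than $\delta$, its excess risk is at least $\frac1{15}\sqrt{\log(G/\delta)/m}$.
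\end{theorem}

\begin{proof}
Put $n=2m$ and $u=\frac15\sqrt{\log(G/\delta)/n}\le\frac14$. Let $\cW=\Delta_G$. An example of group $g$ carries a bit $y$ and has loss $y-uW_g$. Under $P_0$ all bits are fair. Under $P_h$, $h\in[G]$, the bits of group $h$ have mean $\frac12+u$ and the others are fair. Then $\Lw(e_h)=\frac12$ under $P_h$, so the excess risk of $W$ is at least $u(1-W_h)$.

Let $H_h$ be the event that the output has $W_h>\frac12$. These events are disjoint, so $P_0(H_h)\le1/G$ for some $h$. The likelihood ratios between $P_0$ and $P_h$, in both directions, have second moment at most
\[
\chi=(1-4u^2)^{-n}\le e^{16nu^2/3}\le(G/\delta)^{1/4}.
\]
Suppose that $P_h(H_h^c)\le\delta$. Then \eqref{eq:change} gives
\[
(3/4)^2\le P_h(H_h)^2\le\chi/G,\qquad(3/4)^2\le P_0(H_h^c)^2\le\chi\delta .
\]
Multiplying yields $(3/4)^4\le(\delta/G)^{1/2}\le1/4$, which is false. So $P_h(H_h^c)>\delta$. On $H_h^c$ the excess risk is at least $u/2$, which exceeds the stated bound.
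\end{proof}

\begin{theorem}[The Tuning Penalty Is Necessary]\label{thm:tuning-lb}
Let $2^{128}\le\kappa\le e^m$ and $0<\lambda_0\le1/(3\kappa m)$. There is an instance on which the following holds with probability greater than $1/30$. For every $\Psi\subseteq(0,\infty)\times[0,\infty)$ that contains $\{\lambda_0\}\times[\lambda_0,\kappa\lambda_0]$, every solution of \eqref{eq:upper}--\eqref{eq:lower} has excess risk at least $\frac1{32}\sqrt{\log\kappa/m}$.
\end{theorem}

We have not optimized the constants. In the construction, groups 1 and 2 make the model visit many vertices of a simplex as $\eta$ varies. Group 3 has independent noise at these vertices. Group 4 leads validation to prefer a model at which that noise hides a large risk.

\begin{proof}
\textbf{Step 1: The instance.} Put
\[
N=\lceil\kappa^{1/4}\rceil,\quad u=\tfrac1{16}\sqrt{\log N/m},\quad s=4N^2\lambda_0,\quad a=(\tfrac12+u)\lambda_0,\quad x_j=j/N\ \ (j\in[N]).
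\]
Then $2^{32}\le N\le e^m$, $1/m\le u\le1/16$, and $5sN\le\kappa\lambda_0\le1/(3m)$. Let $W=(v,w)$ range over $\cW=\Delta_N\times[0,1]$. The losses of the first four groups are
\begin{align*}
\ell_1&=s\sum_jv_j\big[(x_j-1)^2-1\big]-aw, &
\ell_3&=\max_{j\text{ odd}}y_jv_j+\max_{j\text{ even}}y_jv_j+w-1,\\
\ell_2&=s\sum_jv_j\big[(x_j+1)^2-6\big]-aw, &
\ell_4&=\sigma(2-w),
\end{align*}
where $y$ is uniform on $\{0,1\}^N$ and $\sigma$ is a uniform sign. Any further group has constant loss $-1$.

The losses $\ell_1,\ell_2$ are deterministic and linear. They take values in $[-6s,0]$ and have Lipschitz constant at most $6sN\le1$. The loss $\ell_3$ is convex, $\sqrt3$-Lipschitz and bounded by 1. The loss $\ell_4$ is affine, 1-Lipschitz and bounded by 2. So this is an instance. Taking $w=0$ shows that $\min_{\cW}\Lw\le0$.

\textbf{Step 2: A likely event.} Consider $m$ bits, and the event that their average is at most $\frac12-2u$. If the bits have mean $\frac12-4u$, Hoeffding's inequality gives it probability at least $1-e^{-8mu^2}\ge\frac12$. By \eqref{eq:change}, its probability for fair bits is at least $\frac14e^{-64mu^2}=\frac14N^{-1/4}$.

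So for each $j$, the training and validation averages of $y_j$ are both at most $\frac12-2u$ with probability at least $\frac1{16}N^{-1/2}\ge1/N$. These events are independent over $j$, and at least one occurs with probability at least $1-1/e$. Independently, with probability at least $1/16$, the averages of $\sigma$ satisfy $\bar\sigma^\tr\le-1/m$ and $\bar\sigma^\val\ge1/m$. We work on the intersection, whose probability exceeds $1/30$, and fix such an index $j$.

\textbf{Step 3: One candidate model.} Put $\eta_j=s(5-4x_j)/x_j$. It lies in $[s,5sN]\subseteq[\lambda_0,\kappa\lambda_0]$. We claim that at $(\lambda_0,\eta_j)$ a saddle point is given by
\[
W^\circ=(e_j,\tfrac12+u),\qquad q^\circ=\big(\tfrac{1+x_j}2,\tfrac{1-x_j}2,0,\dots,0\big).
\]
Up to an additive constant,
\[
F(W,q^\circ)=s\sum_iv_i(x_i-x_j)^2+\frac{\lambda_0}2\|v\|^2-aw+\frac{\lambda_0}2w^2 .
\]
The optimal $w$ is $a/\lambda_0=\frac12+u$. At $v=e_j$, the partial derivative in $v_j$ is $\lambda_0$, and the partial derivatives in the other $v_i$ are at least $s/N^2=4\lambda_0$. So $W^\circ$ minimizes $F(\cdot,q^\circ)$.

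Up to a common constant, the partial derivative of $F$ in $q_g$ at $(W^\circ,q^\circ)$ is $L_g^\tr(W^\circ)-\eta_jq_g^\circ$. The values for $g=1,2$ agree, because $\ell_1-\ell_2=s(5-4x_j)=\eta_jx_j$ at $W^\circ$. They are at least $-6s-5sN\ge-1/m$. By Step 2, the values for $g\ge3$ are at most $-1/m$. So $q^\circ$ maximizes $F(W^\circ,\cdot)$, which proves the claim.

At $W^\circ$, group 4 has validation loss $\bar\sigma^\val(\frac32-u)>0$, and the other groups have nonpositive validation loss. The selected model $(v,w)$ is at least as good on validation, so $\bar\sigma^\val(2-w)\le\bar\sigma^\val(\frac32-u)$. Therefore
\begin{equation}\label{eq:w}
w\ge\tfrac12+u .
\end{equation}

\textbf{Step 4: The selected model has large risk.} Let $\lambda$ and $q$ be the ridge weight and the adversary's weights for the selected model, and put $\pi=q_1+q_2$. Since $w>0$, optimality in $w$ gives
\[
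-\pi a+q_3-q_4\bar\sigma^\tr+\lambda w\le0 .
\]
With $\bar\sigma^\tr<0$, $a\le\lambda_0$ and \eqref{eq:w}, this implies $\pi>0$ and $q_3+\lambda\le2\pi\lambda_0$.

Suppose that $v_i,v_k>0$ for some $k\ge i+2$. Move a small mass $\varepsilon$ from $i$ to $i+1$, and the same mass from $k$ to $k-1$. This preserves $\sum_lv_lx_l$ and lowers $\sum_lv_lx_l^2$ by at least $2\varepsilon/N^2$. So the contribution of groups 1 and 2 to $F(\cdot,q)$ falls by at least $2\varepsilon\pi s/N^2=8\varepsilon\pi\lambda_0$. The contribution of group 3 rises by at most $2\varepsilon q_3$, and the ridge term rises by at most $2\varepsilon\lambda$. These increases total at most $4\varepsilon\pi\lambda_0$, which contradicts the optimality of $v$.

Hence $v$ is supported on at most two adjacent indices. They have opposite parity, so $\ell_3=\sum_ly_lv_l+w-1$ at this model. By \eqref{eq:w}, $L_{\cD,3}(v,w)=w-\frac12\ge u\ge\frac1{32}\sqrt{\log\kappa/m}$.
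\end{proof}

\begin{corollary}[Exact Rate of Bilevel GDRO]\label{cor:rate}
Let $\kappa\ge0$, $\delta\le1/30$ and $\log(G(1+\kappa)/\delta)\le m$. Let
\[
\Psi=\{\lambda_{\min}\le\lambda\le1,\ 0\le\eta\le\kappa\lambda\},\qquad 0<\lambda_{\min}\le\frac1{3(1+\kappa)m}.
\]
Let $\mathcal E$ be the smallest number such that, on every instance, the solution of \eqref{eq:upper}--\eqref{eq:lower} has excess risk at most $\mathcal E$ with probability at least $1-\delta$. Then, up to absolute constants,
\[
\mathcal E\asymp\sqrt{\log\big(G(1+\kappa)/\delta\big)/m}.
\]
\end{corollary}

\begin{proof}
The set $\Psi$ is compact, and $\psi\mapsto\hW_\psi$ is continuous by \eqref{eq:perturb}, so a solution exists. For the upper bound, apply Theorem~\ref{thm:main} with $W^*$ a minimizer of $\Lw$, and evaluate the infimum at $(\sqrt{\log(G/\delta)/m},\,0)\in\Psi$. For the lower bound, Theorem~\ref{thm:minimax} suffices if $\kappa<2^{128}$. Otherwise take the larger of the bounds from Theorem~\ref{thm:minimax} and from Theorem~\ref{thm:tuning-lb} with $\lambda_0=\lambda_{\min}$.
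\end{proof}

\subsection{Extensions to Hierarchical DRO and Overlapping Groups}
\label{sec:ext}
Let $\xi\in[0,1]^k$ collect further rescaled hyperparameters, such as perturbation radii or encoder weights. Group $g$ is trained with a loss $\ell_g^\xi$, while validation and testing use a loss $\ell^\xi\le\ell_g^\xi$. In the hierarchical model of \citet{shen2026learning}, $\ell_g^\xi$ is the supremum of $\ell^\xi$ over perturbations of the representation.

\begin{corollary}[Joint Tuning of Further Hyperparameters]\label{cor:hdro}
Suppose that these losses satisfy Assumption~\ref{asm:loss} and are $L_\xi$-Lipschitz in $\xi$ for the sup norm. Suppose that Assumptions~\ref{asm:data} and~\ref{asm:search} hold for a set $\Psi$ of triples $(\lambda,\eta,\xi)$ with $\lambda\ge\lambda_{\min}>0$. Put $\rho=4LR+2L_\xi+6L\sqrt{L_\xi/\lambda_{\min}}$ and $t=\log(7G/\delta)$. For each $W^*\in\cW$, with probability at least $1-\delta$,
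\begin{align*}
\max_g\E_{z\sim\cD_g}\ell^{\hat\xi}(\hW_{\hat\psi},z)\le{}&\inf_{\psi\in\Psi}\Big\{\max_g\E_{z\sim\cD_g}\ell_g^\xi(W^*,z)+\frac\lambda2\|W^*\|^2+\frac\eta2+\frac{99L^2t}{\lambda m_\tr}\Big\}\\
&+10M\sqrt{\frac t{m_\tr}}+34M\sqrt{\frac{t+(2k+4)\log(e+\rho/M)}{m_\val}}+\zeta .
\end{align*}
\end{corollary}

\begin{proof}
For fixed $\psi$, Steps 1 and 2 in the proof of Theorem~\ref{thm:main} apply to the losses $\ell_g^\xi$, which dominate $\ell^\xi$. It remains to cover the functions $\ell^\xi(\hW_\psi,\cdot)$ for Step 3.

Changing $\xi$ by at most $a$ changes $J$ by at most $L_\xi a$. By \eqref{eq:perturb}, it changes $\ell^\xi(\hW_\psi,\cdot)$ by at most $L_\xi a+L\sqrt{2L_\xi a/\lambda_{\min}}$. This is at most $r/2$ for
\[
a=\min\Big\{\frac r{4L_\xi},\ \frac{\lambda_{\min}r^2}{32L^2L_\xi}\Big\}.
\]
A grid of spacing $a$ has at most $(1+1/a)^k\le(1+\rho/r)^{2k}$ points. At each of them, Lemma~\ref{lem:cover} gives an $(r/2)$-net of the loss functions of size at most $(1+4LR/r)^4$. So Lemma~\ref{lem:chain} applies with scale $\rho$ and exponent $2k+4$.
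\end{proof}

Finally, we drop independence between groups. Suppose there is one i.i.d.\ sample $z_1,\dots,z_n$, and group $g$ has its own loss $\ell_g$ satisfying Assumption~\ref{asm:loss}. Put $L_g^\tr=\frac1n\sum_i\ell_g(\cdot,z_i)$ and $L_{\cD,g}=\E\,\ell_g(\cdot,z)$. Overlapping or soft memberships $\gamma_g(z)\ge0$ with known means fit this form through $\ell_g=\gamma_g\ell/\E\gamma_g$. The constants $L$ and $M$ then refer to the rescaled losses.

\begin{theorem}[Groups That Share Examples]\label{thm:shared}
Fix $Q$, $\Omega$ and $\lambda>0$, and let $(\hW,\hat q)$ be the saddle point of \eqref{eq:F} for these training losses. For each $t>0$, with probability at least $1-4Ge^{-t}$,
\[
\max_g\big|L_{\cD,g}(\hW)-L_g^\tr(\hW)\big|\le\epsilon:=\frac{176L^2t}{\lambda n}+12M\sqrt{\frac tn}.
\]
\end{theorem}

\begin{proof}
Let $Z\in\mathbb R^G$ be the vector of gaps $Z_g=L_{\cD,g}(\hW)-L_g^\tr(\hW)$. For each of the $2G$ vectors $c=\pm2e_g$, define
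\[
\phi_S(z)=\sum_h(\hat q_h+c_h)\,\ell_h(\hW,z).
\]
Then $|\phi|\le3M$ and $\Gamma(S)=\ip{\hat q+c}{Z}$. Changing the examples in $D$ changes each $L_h^\tr$ by a $(2L|D|/n)$-Lipschitz function. As in the proof of Theorem~\ref{thm:gap}, Lemma~\ref{lem:saddle} shows that $\phi$ is one-sided stable, now with $\beta=16L^2/(\lambda n)$.

By Lemma~\ref{lem:onesided} and a union bound, with the stated probability $\ip{\hat q+c}{Z}\le\epsilon$ for all $2G$ choices of $c$. Choose the one with $\ip cZ=2\|Z\|_\infty$. Since $\ip{\hat q}Z\ge-\|Z\|_\infty$, we obtain $\|Z\|_\infty\le\epsilon$.
\end{proof}

Steps 2--4 in the proof of Theorem~\ref{thm:main} do not use independence between groups. That theorem therefore also holds for shared examples, with $t=\log(9G/\delta)$, with $176$ and $14$ in place of $99$ and $10$, and with $m_\tr$ and $m_\val$ equal to the sizes of the independent training and validation samples.

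\end{document}
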